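# A Lyapunov centre theorem for the Bogoliubov–de Gennes excitations of trapped spin-1 condensates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bogoliubov–de Gennes (BdG) equations describe the oscillations of a condensate to first order in their amplitude. We prove that these oscillations continue to exact solutions of the spin-1 Gross–Pitaevskii equations in dimensions one to three. The trap is harmonic, and it is either isotropic or has rationally independent frequencies. The result holds for almost every magnetization and coupling ratio $\beta_s/\beta_n>-1$, and then for almost every $\beta_n>0$, however large. Every BdG eigenspace of positive frequency has a basis of modes that continue for a set of amplitudes of density one at zero. The solutions are periodic in time up to chemical-potential phases, and they have the mass and magnetization of the ground state. The scalar equation is included. For arbitrary harmonic traps we give a criterion under simplicity, nonresonance and transversality assumptions. The proof is a Newton scheme that needs no separation of the BdG spectrum. It uses a positivity property conjectured by Li, Li, Xie and Zhang, which we prove.

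## 1. Introduction

Collective oscillations were among the first properties of Bose–Einstein condensates to be measured [11]. In spinor condensates the spin oscillates as well as the density [10]. At the mean-field level, a spin-1 condensate in $\mathbb R^d$, $d\le3$, has a wave function $\Psi=(\psi_1,\psi_0,\psi_{-1})^\top$ satisfying
$$
\mathrm i\partial_t\Psi=L\Psi+\beta\mathcal Q(\Psi),\qquad L=-\tfrac12\Delta+\tfrac12\sum_{\alpha=1}^d\gamma_\alpha^2x_\alpha^2, \tag{1.1}
$$
$$
\mathcal Q(\Psi)=\rho\Psi+\kappa\begin{pmatrix}(|\psi_0|^2+\rho_z)\psi_1+\psi_0^2\bar\psi_{-1}\\ (|\psi_1|^2+|\psi_{-1}|^2)\psi_0+2\psi_1\psi_{-1}\bar\psi_0\\ (|\psi_0|^2-\rho_z)\psi_{-1}+\psi_0^2\bar\psi_1\end{pmatrix}.
$$
Here $\gamma_\alpha>0$, $\rho=|\Psi|^2$ and $\rho_z=|\psi_1|^2-|\psi_{-1}|^2$. In terms of the usual couplings, $\beta=\beta_n>0$ and $\kappa=\beta_s/\beta_n$. We consider ferromagnetic systems with $-1<\kappa<0$ and antiferromagnetic systems with $\kappa>0$.

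The equation is invariant under constant phases and under the spin rotations generated by $S_x$, $S_y$ and $S_z=\operatorname{diag}(1,0,-1)$. It conserves the mass $\int\rho$ and the total spin, whose third component is the magnetization $\int\rho_z$. A ground state $\Phi$ minimizes the energy at mass one and magnetization $M\in(-1,1)$. It solves
$$
L\Phi+\beta\mathcal Q(\Phi)=\Lambda\Phi,\qquad \Lambda=\operatorname{diag}(\mu_1,\mu_0,\mu_{-1})=\mu_0I+pS_z .
$$

The BdG equations come from the ansatz
$$
\Psi\approx e^{-\mathrm i\Lambda t}\big[\Phi+\varepsilon\big(ue^{-\mathrm i\omega t}+\bar ve^{\mathrm i\omega t}\big)\big]. \tag{1.2}
$$
Li, Li, Xie and Zhang [13] analyse their nullspace, compute $\{\omega;u,v\}$ with spectral accuracy, and use (1.2) to display the motion of the condensate. However, (1.2) solves (1.1) only to first order in $\varepsilon$. The nonlinearity shifts the frequency and transfers energy to other modes [5]. This leaves open whether a computed mode corresponds to an oscillation that actually lasts.

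In finite dimensions, Lyapunov's centre theorem answers this question when no multiple $k\omega$, $k\ge2$, is another frequency. Here the multiples $k\omega$ come arbitrarily close to the spectrum. Craig and Wayne [4] and Bourgain [3] overcame such small divisors for equations on intervals and tori; see also [2, 8]. Their constructions use separation properties of the spectrum. In a trap with incommensurate frequencies the eigenvalues become denser at high energy and form no separated clusters. Moreover, the potential generated by $\Phi$ is not small, and the linearization has Jordan blocks at zero.

For harmonic traps, the rigorous results known to us are of three kinds.

- Grébert and Thomann [9] construct small quasi-periodic solutions in one dimension, using an added potential as a parameter. Liu, Qi and Shi [14] treat higher dimensions with an added multiplier and a small nonlinearity.
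- Pelinovsky and Kevrekidis [15] continue the dipole mode of a small one-dimensional dark soliton.
- Symmetries produce the dipole oscillations [6] and the planar breathing oscillations [16]. They also reduce rigidly rotating solutions to stationary problems [7].

None of these covers a general mode of a ground state of finite size.

This paper has three objectives:

1. prove the positivity conjectured in [13, Remark 2.2] and determine the antiferromagnetic nullspace;
2. prove a Lyapunov centre theorem that applies in every harmonic trap, under explicit spectral assumptions;
3. deduce that, in isotropic and in rationally independent traps and for almost all parameters, a basis of every positive-frequency eigenspace continues to exact solutions.

Section 2 describes the BdG equations and states the results. Section 3 constructs the periodic solutions, and Section 4 checks the spectral assumptions. Section 5 concludes. An estimate for Hermite functions is proved in the appendix.

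## 2. The BdG equations and the main results

### 2.1. The Bogoliubov–de Gennes equations

The ground states below are real. Define the real symmetric operators
$$
\mathcal A=L-\Lambda+\beta\,\partial_\Psi\mathcal Q(\Phi),\qquad \mathcal B=\beta\,\partial_{\bar\Psi}\mathcal Q(\Phi),\qquad \mathcal H_\pm=\mathcal A\pm\mathcal B .
$$
The BdG equations are
$$
\mathcal Au+\mathcal Bv=\omega u,\qquad \mathcal Bu+\mathcal Av=-\omega v. \tag{2.1}
$$
A *mode* is a real solution with $\omega>0$ and $\|u\|^2-\|v\|^2=1$. Throughout, $\|\cdot\|$ is the $L^2$ norm. We write $\mathcal X^m=D(L^m)$. For $m\ge1$ this space is an algebra contained in $L^\infty$, and multiplication by its elements preserves $\mathcal X^r$ for $0\le r\le m$.

Every solution of (2.1) satisfies
$$
\omega(\|u\|^2-\|v\|^2)=\tfrac12\langle u+v,\mathcal H_+(u+v)\rangle+\tfrac12\langle u-v,\mathcal H_-(u-v)\rangle. \tag{2.2}
$$
In all our cases $\mathcal H_\pm\ge0$. The right side is therefore positive when $\omega\ne0$ and $(u,v)\neq0$.

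### 2.2. Generalized nullspace

We use the ground states of [1, Theorems 4.2 and 4.3], recalled in [13, Section 2.3].

**Case I: ferromagnetic system.** Let $\mathbf a,\mathbf b,\mathbf c$ be the columns of the real rotation $\mathsf R_M=\exp(-\mathrm i\arccos(M)S_y)$. Then $\Phi=\mathbf a\phi$ and $\Lambda=\mu I$, where $\phi>0$ is the normalized ground state of
$$
\mathrm i\partial_t\psi=L\psi+\beta(1+\kappa)|\psi|^2\psi. \tag{2.3}
$$
Every solution of (2.3) gives a solution $\mathbf a\psi$ of (1.1). Put
$$
L_b=L-\mu+\beta(1+\kappa)\phi^2,\qquad L_c=L-\mu+\beta(1-\kappa)\phi^2 .
$$
The BdG system splits into three *blocks*. Along $\mathbf a$ we have $\mathcal H_-=L_b$ and $\mathcal H_+=L_b+2\beta(1+\kappa)\phi^2$. Along $\mathbf b$ and $\mathbf c$ we have $\mathcal B=0$, with $\mathcal A=L_b$ and $\mathcal A=L_c$ respectively. Since $L_b\phi=0$ and $\phi>0$, the operator $L_b$ is nonnegative with kernel spanned by $\phi$. Hence $L_c>0$, and $\mathcal H_+>0$ in the block $\mathbf a$.

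**Case II: antiferromagnetic system.** Here $\Phi=(\phi_1,0,\phi_{-1})^\top$, where $\phi_{\pm1}>0$ minimize the two-component energy at masses $(1\pm M)/2$. The positive minimizer is unique, because this energy is strictly convex in the two densities. There are two blocks, formed by the components $\{\pm1\}$ and $\{0\}$. Put
$$
L_{\pm1}=L-\mu_{\pm1}+\beta(\rho\pm\kappa\rho_z),\qquad 
\Gamma=\begin{pmatrix}1+\kappa&1-\kappa\\1-\kappa&1+\kappa\end{pmatrix}.
$$

**Lemma 2.1 (Nullspace).** *Let $\beta,\kappa>0$. Then $\mathcal H_+>0$ and $\mathcal H_-\ge0$. If $M\ne0$, then $\ker\mathcal H_-=\operatorname{span}\{\Phi,S_z\Phi\}$. If $M=0$, the kernel has the additional generator $(0,\phi_1,0)^\top$.*

*In each block of Case II, and in the block $\mathbf a$ of Case I, the eigenvalue zero of (2.1) has algebraic multiplicity $2\dim\ker\mathcal H_-$.*

*Proof.* Since $L_{\pm1}\phi_{\pm1}=0$, the operators $L_{\pm1}$ are nonnegative with kernels spanned by $\phi_{\pm1}$. In the block $\{\pm1\}$,
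$$
\mathcal H_-=\operatorname{diag}(L_1,L_{-1}),\qquad \mathcal H_+=\mathcal H_-+2\beta(\Gamma_{jj'}\phi_j\phi_{j'}).
$$
The eigenvalues of $\Gamma$ are $2$ and $2\kappa$, so the added matrix is positive definite at every point. In the block $\{0\}$,
$$
\mathcal H_\pm=\tfrac12(L_1+L_{-1})+\beta\kappa(\phi_1\pm\phi_{-1})^2 .
$$
There $\mathcal H_+>0$. A null vector of $\mathcal H_-$ must be a multiple of $\phi_1$, and it exists exactly when $\phi_1=\phi_{-1}$. By uniqueness this happens exactly when $M=0$.

In the variables $(f,g)=(u+v,u-v)$, the BdG operator is $(f,g)\mapsto(\mathcal H_-g,\mathcal H_+f)$. Its null vectors are $(0,g)$ with $g\in\ker\mathcal H_-$. Each has the Jordan partner $(\mathcal H_+^{-1}g,0)$. As in [13], the chain stops there because $\langle g,\mathcal H_+^{-1}g\rangle>0$. ∎

This confirms the conjecture of [13] for $M\neq0$. At $M=0$ its description of the kernel misses the additional Goldstone mode of the polar state [10].

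**Lemma 2.2 (Dependence on the parameters).** *In both cases, $\Phi\in\mathcal X^m$ and $\Lambda$ are real analytic in $\beta\in[0,\infty)$ and $M\in(-1,1)$, for every $m$.*

*Proof.* Apply the implicit function theorem to the scalar or two-component stationary equations, together with their mass constraints. The Jacobian is $\mathcal H_+$ bordered by the constraints. For $\beta>0$ it is invertible because $\mathcal H_+>0$. For $\beta=0$ it is invertible because the constraints remove the lowest eigenfunction of $L$ from each component. By compactness, uniqueness and elliptic regularity, the minimizer depends continuously on the parameters. It therefore agrees with the analytic branch. ∎

### 2.3. Main results

We say that a mode *persists* if there are a constant $C$ and a set $\mathcal C\subset(0,1)$ with
$$
\lim_{r\downarrow0}r^{-1}|\mathcal C\cap(0,r)|=1
$$
for which the following holds. For every $\varepsilon\in\mathcal C$, equation (1.1) has a solution of mass one and magnetization $M$ of the form
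$$
\Psi(x,t)=e^{-\mathrm i\tilde\Lambda t}U(x,\Omega t),\qquad \tilde\Lambda=\tilde\mu_0I+\tilde pS_z .
$$
The function $U$ is smooth and $2\pi$-periodic in $\theta=\Omega t$, with values in $\mathcal X^1$, and
$$
\sup_\theta\big\|U-\Phi-\varepsilon(ue^{-\mathrm i\theta}+ve^{\mathrm i\theta})\big\|_{\mathcal X^1}+|\Omega-\omega|+|\tilde\Lambda-\Lambda|\le C\varepsilon^2. \tag{2.4}
$$
Thus, after a correction of its frequencies, the ansatz (1.2) is accurate to $O(\varepsilon^2)$ uniformly for all $x$ and all $t\in\mathbb R$. The component densities are exactly periodic.

We consider two families of traps.

- **(T1)** The frequencies $\gamma_1,\dots,\gamma_d$ are rationally independent, and $G$ is the trivial group. This includes $d=1$ and almost every trap.
- **(T2)** $d\ge2$, all frequencies are equal, and $G=O(d-1)$ is the stabilizer of the $x_1$-axis.

A mode is *pure* if it is $G$-invariant and lies in one block. In case (T1), the pure modes span every eigenspace of positive frequency. In case (T2) their spatial rotations do, because each space of spherical harmonics is generated by its zonal element. A rotation of a persistent mode is persistent.

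**Theorem 2.3 (Persistence of the modes).** *Let $d\le3$, and assume (T1) or (T2). For almost every $(\kappa,M)\in(-1,\infty)\times(-1,1)$, and then for almost every $\beta>0$, every pure mode persists. In the ferromagnetic case, every $M$ and all but countably many $\kappa$ are allowed.*

The block $\mathbf a$ is exactly the scalar problem (2.3). Hence, in these traps, all $G$-invariant modes of the repulsive scalar equation persist for almost every coupling.

The analytic part of Theorem 2.3 holds in every trap.

**Theorem 2.4 (Lyapunov centre theorem).** *Let $d\le3$, let the $\gamma_\alpha>0$ be arbitrary, and let $G\subset O(d)$ be a closed group preserving $L$. Fix $\kappa$ and $M$. Consider either the scalar equation (2.3), for which we put $p=0$, or the antiferromagnetic system. At $\beta=\beta_0>0$, let $\{\omega;u,v\}$ be a $G$-invariant mode lying in one block, and assume:*

1. *$\omega$ is simple on the $G$-invariant functions of its block;*
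2. *no $k\omega$ with $k\ge2$ is a BdG eigenvalue on $G$-invariant functions;*
3. *$l\,\partial_\beta\omega+j\,\partial_\beta p\ne0$ for all integers $l\ge1$ and $|j|\le2$.*

*Then the analytic continuation of this mode persists for almost every $\beta$ in an interval $I$ around $\beta_0$. Moreover, there are $C,c>0$ such that, for every small $\varepsilon$, a solution satisfying (2.4) exists for all $\beta\in I$ outside a set of measure at most $\varepsilon^c$.*

## 3. Construction of the periodic solutions

This section proves Theorem 2.4. The Newton scheme and the elimination of regular sites follow [3, 4], and the variation of eigenvalues follows [2]. The additional ingredient is to define resonance by averages over cells of Hermite indices. Individual resonances need not be separated, but resonant cells are.

### 3.1. Fourier reformulation

Put $S_1=I$. In the antiferromagnetic case also put $S_2=S_z$. We look for
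$$
U=\Phi+\varepsilon w,\qquad w=\sum_{k\in\mathbb Z}w_k(x)e^{-\mathrm ik\theta},\qquad \tilde\Lambda=\Lambda+\varepsilon\sum_i\xi_iS_i,
$$
with real $w_k$. Let $(\mathsf Kw)_k=kw_k$ and $\langle w,w'\rangle=\sum_k\langle w_k,w'_k\rangle$. The unknown is $Y=(w,\Omega,\xi)$, and we call $\Omega,\xi$ the *multipliers*. We solve $F(Y)=0$, where
$$
\begin{aligned}
F_w&=(L-\Lambda-\Omega\mathsf K)w+\beta\,\frac{\mathcal Q(\Phi+\varepsilon w)-\mathcal Q(\Phi)}{\varepsilon}-\sum_i\xi_iS_i(\Phi+\varepsilon w),\\
F_\Omega&=\tfrac12\big(1-\langle w,\mathsf Kw\rangle\big),\qquad
F_{\xi_i}=-\langle S_i\Phi,w_0\rangle-\tfrac\varepsilon2\langle w,S_iw\rangle .
\end{aligned} \tag{3.1}
$$
The first equation is (1.1). The second fixes the amplitude. The last equations say that the time averages of the mass and magnetization equal those of $\Phi$. Since these quantities are conserved, they then agree at all times.

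The map $F$ is polynomial in $(Y,\varepsilon)$ and preserves real Fourier coefficients. It is a gradient, so $F'(Y)$ is symmetric. At $\varepsilon=0$ it vanishes at
$$
Y^0=(w^0,\omega,0),\qquad w^0=ue^{-\mathrm i\theta}+ve^{\mathrm i\theta}.
$$

The map $F$ commutes with $G$. In the antiferromagnetic case it also commutes with
$$
w_k\mapsto(\pm1)^k\operatorname{diag}(1,-1,1)w_k .
$$
We take the upper sign for a mode in the block $\{\pm1\}$ and the lower sign for the block $\{0\}$. We call $Y$ *invariant* if it is fixed by these maps. The harmonics $k=\pm1$ of an invariant $Y$ lie in the block of the given mode.

Let $\mathcal L^0$ be the derivative of $F$ at $Y=Y^0$, $\varepsilon=0$. It is block diagonal in $|k|$, with $\xi$ attached to $k=0$ and $\Omega$ attached to $|k|=1$. At $\beta_0$, each of these blocks is invertible on invariant vectors:

- For $k=0$, it is $\mathcal H_+>0$ bordered by the independent vectors $S_i\Phi$.
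- For $|k|=1$, pair a null equation with $w^0$. This shows that the $\Omega$-component vanishes. By assumption 1 the remaining component is a multiple of $w^0$, and the linearized normalization makes it zero.
- For $|k|\ge2$, use assumption 2.

In particular, $Y^0$ continues analytically in $\beta$.

Fix $\delta=1/200$ and an integer $s$ with $\delta(s-4)>6$. Fix $m\ge s+2$ large enough for Lemma A.1. For $1\le\sigma\le2$, put
$$
\|Y\|_\sigma=\sum_k(1+|k|)^me^{\sigma|k|}\|w_k\|_{\mathcal X^m}+|\Omega|+|\xi| .
$$
Let $|\cdot|_\sigma$ be the same norm with $m-1$ in place of $m$. By the algebra property, $F$ is a bounded polynomial map from the first space to the second, uniformly in $\sigma$. A superscript $\mathrm{Lip}$ denotes the supremum in $\beta$ plus the Lipschitz constant in $\beta$. Let $\Pi_N$ be the projection onto the harmonics $|k|\le N$ and the multipliers.

Choose a small compact interval $I$ around $\beta_0$. A map $Y$ on $I$ is *admissible* if it is invariant, has finitely many harmonics, and satisfies
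$$
\|Y-Y^0\|_\sigma^{\mathrm{Lip}}\le\varepsilon^{1/2}.
$$
We write $\Omega'$ and $\tilde p'$ for derivatives in $\beta$, which exist almost everywhere. By assumption 3, for small $I$ and $\varepsilon$ every admissible map satisfies
$$
\Omega\ge c_0,\qquad |l\Omega'+j\tilde p'|\ge c_0|l|\quad(l\ne0,\ |j|\le2). \tag{3.2}
$$
Here $c_0>0$, and each expression $l\Omega'+j\tilde p'$ has a fixed sign on $I$. In the $L^2$ operator norm we also have
$$
\|F'(Y)-(L-\Omega\mathsf K)\|\le C_1,\qquad \Big\|\frac{d}{d\beta}F'(Y)+\Omega'\mathsf K\Big\|\le C_1, \tag{3.3}
$$
where $L$ and $\mathsf K$ act as zero on the multipliers.

Put $C_2=(C_1+1)/c_0$, and fix an integer $K\ge3$ with
$$
c_0(K-2C_2-2)\ge C_1+1. \tag{3.4}
$$
Let $\Xi$ be the orthogonal projection onto the kernel of $\mathcal L^0(\beta_0)$ in the range of $\Pi_K$. It has finite rank and its range consists of Schwartz functions. It commutes with the symmetries and vanishes on invariant vectors. After shrinking $I$, the operator $\mathcal L^0+\Xi$ is uniformly invertible on the range of $\Pi_K$.

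We work with the self-adjoint operators
$$
\mathcal L_N=\Pi_N\big(F'(Y)+\Xi\big)\Pi_N .
$$
Adding $\Xi$ allows us to estimate them on the whole space without changing them on invariant vectors. All constants below are independent of $N$, $\varepsilon$, $\sigma$ and the admissible map.

### 3.2. Stability analysis

Let $\chi_n$, $n\in\mathbb N_0^d$, be the Hermite eigenfunctions of $L$, with eigenvalues $E_n=E_0+\gamma\cdot n$. For $q\in\mathbb N_0^d$, put
$$
Z_q=\{n:\lfloor\sqrt{n_\alpha}\rfloor=q_\alpha\text{ for all }\alpha\},\qquad |Z_q|=\prod_\alpha(2q_\alpha+1).
$$
Matrix indices are $z=(k,n,j)$, where $j$ labels the component. The *cell* $(k,q,j)$ consists of the indices with $n\in Z_q$. Its position is $(|k|,q)$, and its indices have weight $a_z=|Z_q|^{-1/2}$. Each multiplier forms a cell by itself, with position zero and weight one. Thus $\sum a_z^2=1$ on every cell, and each position carries a bounded number of cells.

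Let $\operatorname{dist}$ be the maximum-norm distance between positions, and define
$$
t(z,z')=e^{-\sigma\left||k|-|k'|\right|}\big(1+\operatorname{dist}(z,z')\big)^{-s}.
$$
Write $\mathcal L_N=D+T$. Here $D$ is diagonal, equals zero on the multipliers, and has entries
$$
D_z=E_n-\tilde\mu_j-k\Omega,
$$
where $\tilde\mu_j$ are the diagonal entries of $\tilde\Lambda$.

**Lemma 3.1 (Matrix elements).** *For admissible $Y$,*
$$
|T_{zz'}|\le C_3\,a_za_{z'}\,t(z,z').
$$

*Proof.* We have $\beta\mathcal Q'(U)h=Wh+\widetilde W\bar h$, where $W$ and $\widetilde W$ are homogeneous quadratic in $(U,\bar U)$. Their Fourier coefficients have $\mathcal X^m$ norm at most $C(1+|k|)^{-m}e^{-\sigma|k|}$. They enter $T$ as $W_{k-k'}+\widetilde W_{k+k'}$, and $|k\pm k'|\ge\big||k|-|k'|\big|$. Lemma A.1 gives the bound for these terms.

The multiplier rows consist of the Hermite coefficients of $\mathsf Kw$ and $S_iU$. For these rows and for $\Xi$, use $|\langle\chi_n,f\rangle|\le E_n^{-m}\|L^mf\|$. ∎

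Since $s>d+1$, summation over intermediate cells gives
$$
\sum_{\text{cells}}t(z,z'')t(z'',z')\le C_4\,t(z,z').
$$
Put $\eta=(2C_3C_4)^{-1}$. A cell $(k,q,j)$ is *singular* if
$$
\frac1{|Z_q|}\sum_{n\in Z_q}\frac1{|E_n-\tilde\mu_j-k\Omega|}>\eta. \tag{3.5}
$$
The multiplier cells are also declared singular. All other cells are *regular*.

A cell satisfying (3.5) contains an index with $|D_z|<1/\eta$. Hence only finitely many cells with $|k|\le N$ are singular. For large $|k|$, a singular cell has $k>0$, and $|q|$ is comparable to $\sqrt k$.

We impose two conditions at scale $N$:

- **(a)** $\mathcal L_N$ is invertible on $L^2$, and $\|\mathcal L_N^{-1}\|\le N^5$.
- **(b)** Any two singular cells with $|k|\ne|k'|$ and $N^{1/4}<\max(|k|,|k'|)\le N$ are at distance greater than $N^\delta$.

Condition (b) places no restriction on singular cells with the same $k$.

**Lemma 3.2 (Stability).** *If $N$ is large and (a), (b) hold, then*
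$$
\|\mathcal L_N^{-1}f\|_\sigma\le e^{3N^{1/4}}|f|_\sigma .
$$

*Proof.* Let $S$ and $R$ be the sets of singular and regular indices. Extend $D_R^{-1}$ by zero on $S$. On a regular cell, $|D_z|^{-1}\le\eta|Z_q|$. Also $|D_z|\ge1$ when $E_n\ge CN$. Hence $\|D_R^{-1}\|\le CN^2$.

By Lemma 3.1 and the definition of regular cells, the series
$$
\widetilde T=\sum_{r\ge0}(-1)^rT(D_R^{-1}T)^r
$$
satisfies
$$
|\widetilde T_{zz'}|\le C_3a_za_{z'}t(z,z')\sum_{r\ge0}(C_3C_4\eta)^r=2C_3a_za_{z'}t(z,z'). \tag{3.6}
$$
Schur's test with the weights $a_z$ shows that the series converges in operator norm. Put
$$
\varphi_k=\sigma\max(|k|,N^{1/4}).
$$
The same test bounds $e^\varphi\widetilde Te^{-\varphi}$ uniformly.

Suppose $\mathcal L_Nh=f$. Then $h=h_S+D_R^{-1}(f-Th)$. The identity $\widetilde T=T-\widetilde TD_R^{-1}T$ gives
$$
Th=\widetilde T(h_S+D_R^{-1}f),\qquad \mathcal Mh_S=f_S-(\widetilde TD_R^{-1}f)_S, \tag{3.7}
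$$
where $\mathcal M=D_S+\widetilde T_{SS}$ is a finite matrix. Taking $f$ supported in $S$ shows that $\mathcal M^{-1}=(\mathcal L_N^{-1})_{SS}$. Thus $\|\mathcal M^{-1}\|\le N^5$.

Write $\mathcal M=\mathcal M_0+\mathcal M_1$, where $\mathcal M_1$ contains the entries with $\varphi_k\ne\varphi_{k'}$. By (b), these entries join cells at distance greater than $N^\delta$. By (3.6) and Schur's test,
$$
\|\mathcal M_1\|+\|e^\varphi\mathcal M_1e^{-\varphi}\|\le CN^{-\delta(s-4)}\le\tfrac14N^{-5}.
$$
It follows that $\|\mathcal M_0^{-1}\|\le\frac43N^5$. Since $\mathcal M_0$ commutes with $e^\varphi$, a second Neumann series gives $\|e^\varphi\mathcal M^{-1}e^{-\varphi}\|\le2N^5$. Returning to (3.7), we obtain
$$
\|e^\varphi h\|\le N^C\|e^\varphi f\|.
$$

Replacing $e^{\varphi_k}$ by $e^{\sigma|k|}$ costs at most $e^{2N^{1/4}}$. Finally, the equation
$$
Lh_k=(\tilde\Lambda+k\Omega)h_k-(Th)_k+f_k \tag{3.8}
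$$
raises the spatial index from $\mathcal X^r$ to $\mathcal X^{r+1}$ at a cost $CN$. We use it $m$ times. The polynomial weights in $k$, and the passage between $\ell^1$ and $\ell^2$, cost further fixed powers of $N$. For large $N$ all these powers are bounded by $e^{N^{1/4}}$. ∎

### 3.3. Exclusion of parameters

**Lemma 3.3 (Measure estimate).** *Let $\varepsilon\ge0$ be small, $Y$ admissible and $N$ large. Then (a) and (b) hold on a closed subset of $I$ whose complement has measure at most $CN^{-1/40}$.*

*Proof.* Both conditions are closed in $\beta$.

*Condition (a).* The ordered eigenvalues $\lambda_i(\beta)$ of $\mathcal L_N$ are Lipschitz. The operator differs from $L$ by an operator of norm at most $CN$. Hence only the first $CN^{d+1}\le CN^4$ eigenvalues can enter $[-1,1]$.

Let $h$ be a unit eigenvector with eigenvalue $|\lambda|\le\lambda_*\le1$. Write $h=h^0+h^++h^-$, where $h^0=\Pi_Kh$ and $h^\pm$ contain the harmonics $\pm k>K$. The operator $\mathcal L^0+\Xi$ is block diagonal and uniformly invertible on the range of $\Pi_K$. Therefore
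$$
\|h^0\|\le C(\lambda_*+\varepsilon^{1/2})\le K^{-1}
$$
if the fixed number $\lambda_*$ and $\varepsilon$ are small enough.

Pair the eigenvalue equation with $h^-$. Using $L\ge0$, (3.2) and (3.3), we get
$$
\langle h^-,|\mathsf K|h^-\rangle\le C_2,\qquad \|h^-\|^2\le C_2/K .
$$
Consequently $\langle h,\mathsf Kh\rangle\ge K-2C_2-2$.

For almost every $\beta$, first-order perturbation theory gives $\lambda_i'=\langle h,\mathcal L_N'h\rangle$ for some unit eigenvector $h$ belonging to $\lambda_i$. By (3.2)–(3.4), whenever $|\lambda_i|\le\lambda_*$ this derivative has a fixed sign and modulus at least one. So the set where $|\lambda_i|<N^{-5}$ has measure at most $2N^{-5}$. Summing over $i$, condition (a) fails on a set of measure at most $C/N$.

*Condition (b).* Put $\Delta=N^\delta$. Suppose that the singular cells $(k,q,j)$ and $(k',q',j')$ violate (b). For large $N$ we have $k,k'\ge N^{1/4}/2$. Thus $l=k-k'$ satisfies $0<|l|\le\Delta$.

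Order the cells so that the minimum of $|D|$ on their union is attained in the second one, at $z'=(k',n',j')$. Let $R_\alpha$ be the power of two with $R_\alpha/2<q_\alpha+1\le R_\alpha$. Then $R_*=\max_\alpha R_\alpha$ satisfies
$$
cN^{1/8}\le R_*\le CN^{1/2}.
$$
For $n\in Z_q$, factoring $n_\alpha-n'_\alpha$ as a difference of squares gives $|n_\alpha-n'_\alpha|\le6\Delta^2R_\alpha$. Define
$$
y(\beta)=l\Omega+\tilde\mu_j-\tilde\mu_{j'},\qquad
g_R(y)=\sum_{r\in\mathbb Z^d,\ |r_\alpha|\le6\Delta^2R_\alpha}\frac1{|\gamma\cdot r-y|}.
$$
For every $z=(k,n,j)$ in the first cell,
$$
|\gamma\cdot(n-n')-y(\beta)|=|D_z-D_{z'}|\le2|D_z|.
$$
Hence (3.5) implies
$$
g_R(y(\beta))\ge\tfrac12\eta|Z_q|\ge c\prod_\alpha R_\alpha. \tag{3.9}
$$
This condition depends on the two cells only through $l,j,j'$ and the dyadic sizes $R_\alpha$.

Let $\vartheta=7/8$. The function $x\mapsto x^\vartheta$ is subadditive. Summing first along the longest side of the box gives, for every $y_0$,
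$$
\int_{y_0}^{y_0+1}g_R(y)^\vartheta\,dy\le C\sum_r(1+|\gamma\cdot r-y_0|)^{-\vartheta}\le C\Delta^{2d}R_*^{-\vartheta}\prod_\alpha R_\alpha .
$$
By (3.2), the function $y(\beta)$ is monotone with $c|l|\le|y'|\le C|l|$. So the same bound holds for $\int_Ig_R(y(\beta))^\vartheta\,d\beta$. By Chebyshev's inequality and $d\le3$, the set defined by (3.9) has measure at most
$$
C\Delta^6R_*^{-\vartheta}\Big(\prod_\alpha R_\alpha\Big)^{1-\vartheta}\le C\Delta^6R_*^{-1/2}\le CN^{6\delta-1/16}.
$$
There are $O(\Delta\log^3N)$ choices of $l,j,j'$ and $(R_\alpha)$. Since $7\delta-1/16<-1/40$, the lemma follows. ∎

No arithmetic property of the trap frequencies was used.

### 3.4. Convergence analysis

*Proof of Theorem 2.4.* Put $N_{\nu+1}=N_\nu^2$ and $\sigma_\nu=1+2^{-\nu}$. We construct decreasing closed sets $I_\nu\subset I$ and maps $Y_\nu$ with values in the range of $\Pi_{N_\nu}$. Each $Y_\nu$ will be admissible with $\sigma=\sigma_\nu$ and will satisfy
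$$
\Pi_{N_\nu}F(Y_\nu)=0\quad\text{on }I_\nu. \tag{3.10}
$$
All fixed-point arguments take place in spaces of invariant Lipschitz maps. On these spaces $\Xi$ vanishes.

*First step.* Apply Lemma 3.3 with $\varepsilon=0$ and $Y=Y^0$. Let $I_0$ be the set where $\mathcal L^0_N=\Pi_N(\mathcal L^0+\Xi)\Pi_N$ satisfies (a) for $N=N_0$.

This operator is block diagonal, so the exponential weights cause no loss. By (3.8) and the resolvent identity, its inverse has Lipschitz norm at most $N_0^{C_5}$ between the weighted spaces with $\sigma=2$. Choose
$$
N_0=\lfloor\varepsilon^{-1/(4C_5)}\rfloor .
$$
For $Y_0=Y^0+h$, equation (3.10) reads
$$
h=-(\mathcal L^0_{N_0})^{-1}F(Y^0)-(\mathcal L^0_{N_0})^{-1}\Pi_{N_0}\big[F(Y^0+h)-F(Y^0)-\mathcal L^0h\big].
$$
The residual $F(Y^0)$ is $O(\varepsilon)$ and contains only harmonics $|k|\le3\le K$. The inverse is uniformly bounded on these harmonics, so the first term is $O(\varepsilon)$. On a ball of radius $C\varepsilon$, the second term has size $O(\varepsilon^{7/4})$ and Lipschitz constant $O(\varepsilon^{3/4})$ in $h$. The contraction principle gives a solution with $\|h\|^{\mathrm{Lip}}_{\sigma_0}\le C\varepsilon$ on $I_0$.

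Extend $h$ to $I$ affinely across the gaps of $I_0$, and by constants at the ends. This preserves its norms and its invariance.

*Inductive step.* Let $I_\nu$ be the subset of $I_{\nu-1}$ on which $Y_{\nu-1}$ satisfies (a) and (b) at scale $N_\nu$. By (3.10), the residual $r=\Pi_{N_\nu}F(Y_{\nu-1})$ contains only harmonics beyond $N_{\nu-1}$ there. Hence
$$
|r|^{\mathrm{Lip}}_{\sigma_\nu}\le Ce^{-2^{-\nu}N_{\nu-1}}\le \exp(-N_{\nu-1}^{9/10}).
$$
By Lemma 3.2 and the resolvent identity, $\mathcal L_{N_\nu}^{-1}$ has Lipschitz norm at most $C\exp(6N_{\nu-1}^{1/2})$ on $I_\nu$. Therefore
$$
h\mapsto-\mathcal L_{N_\nu}^{-1}\Big(r+\Pi_{N_\nu}\big[F(Y_{\nu-1}+h)-F(Y_{\nu-1})-F'(Y_{\nu-1})h\big]\Big)
$$
is a contraction on the ball $\|h\|^{\mathrm{Lip}}_{\sigma_\nu}\le\exp(-N_{\nu-1}^{3/4})$. Extend its fixed point as before, and put $Y_\nu=Y_{\nu-1}+h$. These corrections sum to at most $\varepsilon^2$, so admissibility is preserved.

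*The limit.* The maps $Y_\nu$ converge in the norm with $\sigma=1$. On $\bigcap_\nu I_\nu$, their limit satisfies
$$
F(Y)=0,\qquad \|Y-Y^0\|_1\le C\varepsilon. \tag{3.11}
$$
The excluded measure is at most $C\sum_\nu N_\nu^{-1/40}\le\varepsilon^c$.

This proves (2.4), except for the estimate on $\Omega$. Pair $F_w=0$ with $w^0$. The BdG operator annihilates $w^0$, and $w^0$ is orthogonal to the zeroth harmonic. The quadratic part of $\mathcal Q(\Phi+\varepsilon w^0)$ has only even harmonics, so it is orthogonal to $w^0$ as well. With (3.11), this gives
$$
(\Omega-\omega)\langle w^0,\mathsf Kw\rangle=O(\varepsilon^2).
$$
Since $\langle w^0,\mathsf Kw\rangle=1+O(\varepsilon)$, we obtain $\Omega-\omega=O(\varepsilon^2)$.

*Density of the amplitudes.* Consider the pairs $(\beta,\varepsilon)$ for which (3.11) has a solution. They form a closed subset of $I\times(0,\varepsilon_0]$. Indeed, a bounded sequence of solutions has a subsequence converging in the norm with indices $m-1$ and $\sigma=1/2$, and the bound in (3.11) passes to the limit by Fatou's lemma.

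Let $b_i(\beta)$ be the proportion of $\varepsilon\in(0,2^{-i})$ for which no such solution exists. Fubini's theorem gives $\int_Ib_i\le2^{-ic}$ for large $i$. Thus $\sum_ib_i(\beta)<\infty$ for almost every $\beta$, and the mode persists at each such $\beta$. ∎

## 4. Application to the spin-1 spectrum

From now on we assume (T1) or (T2), and all functions are $G$-invariant. We detect possible identities between frequencies at $\beta=0$. Analyticity then excludes them at arbitrary interaction strength.

### 4.1. The frequency branches

Put $\mathsf g=\int\chi_0^4$. For a normalized eigenfunction $\chi$ of $L$ with eigenvalue $E_0+e$, define
$$
B=\mathsf g^{-1}\int\chi_0^2|\chi|^2 .
$$
In case (T1) we use the Hermite basis, and every level is simple. In case (T2), the level $e=n\gamma_1$ has one zonal eigenfunction for each radial number $0\le r\le n/2$. Its angular degree is $n-2r$. In both cases the compression of $\chi_0^2$ to a level is diagonal in this basis.

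**Lemma 4.1 (Overlap numbers).** *For levels $e>0$, the following hold.*

1. *The numbers $B$ belonging to one level are positive and distinct.*
2. *$B=1/2$ exactly for the one-quantum states and for the radial state $n=2$ of the isotropic planar trap.*
3. *If $B\ne1/2$, $k\ge2$, and $B'$ belongs to the level $ke$, then $2B'-1\ne k(2B-1)$.*

*Proof.* The generating function of the Laguerre polynomials gives
$$
\sum_{r,r'}z^r\zeta^{r'}\int_0^\infty y^ae^{-2y}\mathrm L_r^{(a)}(y)\mathrm L_{r'}^{(a)}(y)\,dy=\Gamma(a+1)(2-z-\zeta)^{-a-1},
$$
where $\Gamma$ now denotes the gamma function. Take $a=n-2r+d/2-1$ and extract the diagonal coefficient. Dividing by the squared norm $\Gamma(r+a+1)/r!$ and multiplying by $2^{d/2}$ gives
$$
B=2^{-n}\binom{n+d/2-1}{r}. \tag{4.1}
$$
This also holds for $d=1$, with $r=\lfloor n/2\rfloor$. In case (T1), $B$ is a product of these one-dimensional numbers. Formula (4.1) is strictly increasing in $r\le n/2$, which proves part 1.

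Let $v_2$ be the 2-adic valuation. For odd $d$, formula (4.1) gives
$$
v_2(B)=-n-r-v_2(r!).
$$
Consequently, both in case (T1) and in the isotropic case $d=3$,
$$
-2|n|<v_2(B)\le-|n|,
$$
where $|n|\ge1$ is the total number of quanta. This proves part 2 in these cases. States in the level $ke$ have $k|n|$ quanta, so
$$
v_2(2B')<v_2(2B)\le0.
$$
But $v_2\big(1+k(2B-1)\big)\ge v_2(2B)$, which proves part 3.

In the isotropic planar case, $B=2^{-n}\binom nr$. For $n\ge3$ we have $\binom nr<2^{n-1}$, and part 2 follows. Kummer's theorem gives
$$
v_2(B')\le-kn+\log_2(kn)<-n\qquad(n\ge3),
$$
whereas $v_2\big(1+k(2B-1)\big)\ge1-n$. The only remaining value is $B=1/4$ at $n=2$. For it, $1+k(2B-1)\le0<2B'$. ∎

Put $\zeta_{\pm1}=\sqrt{(1\pm M)/2}$. In the antiferromagnetic case, projecting the stationary equations onto $\chi_0$ gives
$$
\mu_j=E_0+\beta\mathsf g(1+j\kappa M)+O(\beta^2),\qquad p=\beta\mathsf g\kappa M+O(\beta^2). \tag{4.2}
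$$
In the ferromagnetic case, $\mu=E_0+\beta\mathsf g(1+\kappa)+O(\beta^2)$.

**Lemma 4.2 (Frequency branches).** *In the antiferromagnetic case, assume $M\ne0$. The positive frequencies of each block, counted with multiplicity, are given by real analytic functions on $(0,\infty)$. Each basis function with $e>0$ gives branches*
$$
\omega(\beta)=e+\beta\mathsf g\tau+o(\beta),\qquad\beta\downarrow0,
$$
*with the following slopes.*

| Block | Slopes $\tau$ |
|---|---|
| $\mathbf a$ | $(1+\kappa)(2B-1)$ |
| $\mathbf b$ | $(1+\kappa)(B-1)$ |
| $\mathbf c$ | $(1-\kappa)B-(1+\kappa)$ |
| $\{0\}$ | $(1+\kappa)B-1$ |
| $\{\pm1\}$ | the two eigenvalues of $(B-1)\operatorname{diag}(1+\kappa M,1-\kappa M)+B(\Gamma_{jj'}\zeta_j\zeta_{j'})$ |

*There is one further branch in the block $\mathbf c$ and one in the block $\{0\}$. Both tend to zero as $\beta\downarrow0$.*

*Proof.* For $\mathbf b$ and $\mathbf c$, this is analytic perturbation theory for the self-adjoint families $L_b$ and $L_c$ [12, Chapter VII]. The lowest eigenvalue of $L_b$ is identically zero, and that of $L_c$ is the further branch.

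In the other blocks, the BdG operator is a bounded analytic perturbation of $\operatorname{diag}(L-E_0,E_0-L)$ and has compact resolvent. It is symmetric for the indefinite form $\|u\|^2-\|v\|^2$. By (2.2), its nonzero eigenvalues are real, and this form is definite on their eigenspaces. They are therefore semisimple. Near a positive eigenvalue, the form is positive on the range of the Riesz projection. Rellich's theorem then gives local analytic eigenvalues and eigenvectors.

For large $\omega$, the second equation in (2.1) gives $\|v\|\le\|u\|/2$. The first-order perturbation formula then bounds $|\partial_\beta\omega|$, locally uniformly for $\beta\ge0$. Thus no branch escapes to infinity at finite $\beta$. No branch reaches zero at a positive $\beta$, because the algebraic multiplicity of zero is constant by Lemma 2.1. Every branch therefore extends to $(0,\infty)$ and converges, as $\beta\downarrow0$, to an unperturbed eigenvalue.

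At a level $e>0$, the slopes are the eigenvalues of the compression of $\partial_\beta\mathcal A|_{\beta=0}$ [12, Chapter II]. With (4.2), this gives the table.

At $\beta=0$, the multiplicity of zero is twice the number of components in the block. In the blocks $\mathbf a$ and $\{\pm1\}$, the generalized nullspace accounts for all of it. In the block $\{0\}$, it splits into one positive and one negative frequency. ∎

### 4.2. Modes generated by symmetries

Let $\Psi_*=e^{-\mathrm i\Lambda t}\Phi$. Three classical transformations give exact solutions depending smoothly on a small parameter $a$.

*Dipole oscillations* [6]. Let $y(t)$ be the vector of signed length $a\cos\gamma_\alpha t$ along the $x_\alpha$-axis. Then
$$
e^{\mathrm i(\dot y\cdot x-y\cdot\dot y/2)}\Psi_*(x-y,t)
$$
is a solution, with frequency $\gamma_\alpha$.

*Planar breathing* [16]. In the isotropic planar trap, put $b(t)^2=\cosh a+\sinh a\cos2\gamma_1t$. Then
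$$
b^{-1}e^{\mathrm i\dot b|x|^2/(2b)}\Psi_*\Big(x/b,\int_0^tb^{-2}\Big)
$$
is a solution. The mean of $b^{-2}$ is one, so the solution has the required form, with frequency $2\gamma_1$.

*Larmor precession.* In the antiferromagnetic case with $M\ne0$, apply $e^{-\mathrm iaS_y}$ to the stationary solution with magnetization $M/\cos a$. The result has magnetization $M$. Its first variation in $a$ lies in the block $\{0\}$ and is proportional to
$$
\phi_1e^{-\mathrm ipt}-\phi_{-1}e^{\mathrm ipt}.
$$
Since zero is not an eigenvalue in this block, $p\ne0$. The frequency is $|p|+O(a^2)$. By (4.2), $|p|$ is the further branch of Lemma 4.2 in this block.

Each first variation is a nonzero real solution of (2.1). After rescaling $a$, Taylor's theorem gives (2.4) for all small $\varepsilon$. Hence these modes persist.

### 4.3. Proof of Theorem 2.3

We repeatedly use the fact that a nonzero analytic function on $(0,\infty)$ has only countably many zeros.

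**Case I: ferromagnetic system.** By Lemmas 4.1 and 4.2, different branches in one block have different expansions at $\beta=0$. Outside a countable set of $\beta$, all frequencies are therefore simple within their blocks. The pure modes are then determined up to sign, and a change of sign corresponds to shifting time by half a period.

*The block $\mathbf a$.* The branches with $B=1/2$ have slope zero and are the only such branches. By Lemma 4.1, they are the constant dipole and breathing branches of Section 4.2.

For every other branch the slope is nonzero. Part 3 of Lemma 4.1 shows that no multiple $k\omega$, $k\geq2$, coincides identically with another branch of this block. Thus all assumptions of Theorem 2.4 hold outside a countable set of $\beta$.

*The blocks $\mathbf b$ and $\mathbf c$.* These modes have $v=0$ and involve no small divisors. Rotate the spin so that $\Phi=\phi e_1$, where $e_1,e_0,e_{-1}$ is the standard basis. Use (3.1) for the three-component system, with the mass constraint only. The map $F$ preserves each of the forms
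$$
w=f_0e_1+f_1e_0e^{-\mathrm i\theta}+f_2e_{-1}e^{-2\mathrm i\theta},
\qquad
w=f_0e_1+f_1e_{-1}e^{-\mathrm i\theta},
$$
with real $f_k$. We use the first for $\mathbf b$ and the second for $\mathbf c$.

On these spaces, the blocks $k=0,1$ of $\mathcal L^0$ are invertible as in Section 3.1. For $\mathbf b$ there is also the block $L_c-2\omega$. If it were singular for uncountably many $\beta$, Lemma 4.2 would give
$$
(1-\kappa)B'=(1+\kappa)(2B-1)
$$
for some $B'$ in the level $2e$. This affine relation in $\kappa$ is nontrivial, as one sees at $\kappa=-1$. We exclude the countably many $\kappa$ satisfying one of these relations.

For all but countably many $\beta$, the ordinary implicit function theorem now gives solutions for every small $\varepsilon$. The estimate on $\Omega$ follows as in Section 3.4.

It remains to restore the magnetization. The third component of the total spin is $M_\varepsilon=1+O(\varepsilon^2)$. The transverse components vanish, because they are conserved and contain only the harmonics $e^{\pm\mathrm i\Omega t}$. Apply the rotation
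$$
\mathsf R_{M/M_\varepsilon}=\mathsf R_M+O(\varepsilon^2).
$$
The rotated solution has magnetization $M$ and satisfies (2.4).

**Case II: antiferromagnetic system.** For $\kappa\ne1$, the $2\times2$ matrix in Lemma 4.2 has a nonzero off-diagonal entry. Its eigenvalues are therefore distinct and analytic in $(\kappa,M)$ on each of the regions
$$
(0,1)\times(-1,1),\qquad (1,\infty)\times(-1,1).
$$
Denote them by $\tau_{\rm d}$ and $\tau_{\rm s}$, according to their values at $M=0$:
$$
\tau_{\rm d}(B)=2B-1,\qquad \tau_{\rm s}(B)=(1+\kappa)B-1. \tag{4.3}
$$
The slope in the block $\{0\}$ is also given by the second expression. When $B=1/2$, the matrix annihilates $(\zeta_1,\zeta_{-1})^\top$ for all $(\kappa,M)$. Hence $\tau_{\rm d}(1/2)\equiv0$. We call the corresponding branches *exceptional*.

We must exclude three kinds of relations between slopes. By analyticity, a relation holds only on a null set of $(\kappa,M)$ unless it holds identically in $\kappa$ at $M=0$.

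1. *Two branches in the same block and level have the same slope.* By (4.3) this is not an identity, since their numbers $B$ are distinct or their dependence on $\kappa$ differs.

2. *A nonexceptional branch with slope $\tau$ and a branch at the level $ke$ with slope $\tau'$ satisfy $\tau'=k\tau$, where $k\ge2$.* If the two slopes have different forms in (4.3), only one depends on $\kappa$. If both have the second form, an identity forces $B'=kB$ and $k=1$. If both have the first form, part 3 of Lemma 4.1 applies.

3. *A nonexceptional slope satisfies $l\tau+j\kappa M=0$, where $l\ge1$ and $|j|\le2$.* At $M=0$ this would require $\tau\equiv0$, which is false.

Fix $(\kappa,M)$ outside the resulting countable union of null sets, with $M\ne0$ and $\kappa\ne1$. Different branches in one block are then different analytic functions. Hence all frequencies are simple within their blocks, outside a countable set of $\beta$.

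By item 1, the exceptional branches are the constant dipole and breathing branches. These and the Larmor branch persist by Section 4.2.

Let $\omega$ be any other branch. By item 2, no multiple $k\omega$ with $k\geq2$ is identically another branch with positive limit at $\beta=0$. It cannot be the Larmor branch either, since that branch tends to zero. By item 3 and (4.2), every function $l\omega+jp$ is nonconstant. Thus all assumptions of Theorem 2.4 hold outside a countable set of $\beta$.

**End of the proof.** For each branch to which Theorem 2.4 applies, the intervals supplied by that theorem cover $(0,\infty)$ up to a countable set. A countable subcover shows that the branch persists for almost every $\beta$. There are only countably many branches, so all pure modes persist simultaneously for almost every $\beta$. ∎

## 5. Conclusion

In isotropic and rationally independent harmonic traps, and for almost all parameters in the sense of Theorem 2.3, each positive BdG frequency is the small-amplitude limit of exact oscillations of the condensate. The interaction need not be weak, and no parameter is added to the equation. The positivity of $\mathcal H_+$ controls the zero modes, and the separation of resonant cells replaces the separation of eigenvalues.

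The exceptional parameter sets are not explicit, so the theorem does not certify a particular numerical choice of couplings. For anisotropic traps with rationally dependent frequencies, only the conditional Theorem 2.4 is proved. We have not addressed the stability of the solutions or superpositions of modes with incommensurate frequencies.

## Appendix A. Matrix elements in the Hermite basis

Decay of Hermite matrix elements is also the substitute for smoothing in [9]. We need the following form. Write $q(n)=(\lfloor\sqrt{n_\alpha}\rfloor)_\alpha$ and $a_n=|Z_{q(n)}|^{-1/2}$. The number $a_n$ is comparable to $\prod_\alpha(1+n_\alpha)^{-1/4}$.

**Lemma A.1.** *For every integer $s\ge0$ there is $m$ such that*
$$
|\langle\chi_n,W\chi_{n'}\rangle|\le C\|W\|_{\mathcal X^m}\,a_na_{n'}\big(1+|q(n)-q(n')|_\infty\big)^{-s}.
$$

*Proof.* The standard one-dimensional Hermite functions are uniformly bounded. They are also bounded by $C(1+n)^{-1/4}$ for $x^2\le n$ [17, Section 1.5]. Scaling and taking products gives
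$$
|\chi_n(x)|\le Ca_n(1+|x|)^{d/2}.
$$
This proves the lemma for $s=0$.

Let $L^{(\alpha)}$ be the part of $L$ acting on $x_\alpha$. By induction,
$$
\operatorname{ad}_{L^{(\alpha)}}^{\,s}W=\sum_{r\le s}W_r\,\partial_\alpha^r,
$$
where each $W_r$ is a finite sum of polynomials times derivatives of $W$. The function $\partial_\alpha^r\chi_{n'}$ is a combination of at most $r+1$ Hermite functions, with indices within distance $r$ of $n'$. Its coefficients are bounded by $C(1+n'_\alpha)^{r/2}$. Applying the case $s=0$ to each term gives, for large $m$,
$$
|n_\alpha-n'_\alpha|^s\,|\langle\chi_n,W\chi_{n'}\rangle|\le C(1+n'_\alpha)^{s/2}a_na_{n'}\|W\|_{\mathcal X^m}.
$$
Finally,
$$
|n_\alpha-n'_\alpha|\ge c(1+n'_\alpha)^{1/2}\big|\sqrt{n_\alpha}-\sqrt{n'_\alpha}\big|.
$$
Choosing $\alpha$ to maximize the last factor proves the lemma. ∎
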